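# On the Number of Buyers Needed to Learn the Prices of Many Goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller posts prices for $n$ goods to a stream of random utility-maximizing buyers and sees only what each one purchases. We determine how the number of buyers needed to find $\epsilon$-optimal prices grows with $n$, under either of the two standard concavity conditions of revenue management. If the goods are substitutes and revenue is concave in the demand vector, then $\tilde O(n/\epsilon^6)$ buyers suffice. This requires no Lipschitz bound on demand, no condition number and no strong concavity. The best earlier guarantee uses all three and scales as $n^{6.5}$. If revenue is concave in prices, then $O(n/\epsilon^4)$ buyers suffice, even with complements. We prove a lower bound of $\Omega(\min\{n/\epsilon^4,n^2/\epsilon^2\})$ for unit-demand buyers who satisfy both conditions. The dependence on $n$ is therefore linear in both models, up to a logarithm. In the second model, the minimax regret is $\Theta(n^{1/4}T^{3/4})$ for $n\le T\le n^3$.

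## 1 Introduction

Learning prices is hard in a large catalog because goods interact. A change in one price moves the sales of the others, so there are about $n^2$ cross effects, while each buyer reveals a single choice. We ask whether a seller who only wants good prices must pay for all these interactions.

Formally, a buyer with valuation $\nu$ who faces prices $p\in\mathbb R^n$ purchases a bundle $a(p)$ maximizing $\nu(a)-\langle p,a\rangle$. Buyers are drawn independently from an unknown distribution. The expected *surplus*, *demand* and *revenue* are
$$S(p)=\mathbb E\max_a\{\nu(a)-\langle p,a\rangle\},\qquad D(p)=\mathbb E\,a(p),\qquad R(p)=\langle p,D(p)\rangle .$$
Prices and values may be measured net of linear production costs, so that $R$ is profit. The seller posts a nonnegative price vector to each buyer, observes the bundle, and competes with
$$\mathrm{OPT}=\max_{p\in[0,1]^n}R(p).$$

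Two conditions are commonly used to make this tractable. The first, *regularity*, says that revenue is a concave function of the demand vector (Gallego and van Ryzin, 1997). For one good it is Myerson's condition. The second says that $R$ is concave in $p$. Known guarantees for general nonparametric demand under these conditions are polynomial in $n$, but of degree at least three.

Utility maximization provides more structure. Since $D=-\nabla S$, in the smooth case
$$\nabla R(p)=D(p)-\nabla^2S(p)\,p=\frac{d}{d\gamma}\big[\gamma D(\gamma p)\big]_{\gamma=1}. \tag{1}$$
So one experiment, a store-wide discount, measures all $n$ partial derivatives of revenue.

Under regularity, $R$ can be nonconcave and arbitrarily flat, so an estimate of its gradient is not enough. We instead alternate two operations:

1. Raise prices until the sales of every good have fallen by a factor $\gamma$.
2. Multiply all prices by $\gamma$.

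For example, take one good with $D(p)=1-p$. The iteration is $p\mapsto\gamma(1-\gamma(1-p))$. It converges to $\gamma/(1+\gamma)$, which tends to the optimal price $1/2$ as $\gamma\to1$. We show that this procedure works for every regular market of substitutes, in a number of iterations independent of $n$.

| Revenue concave in | Other conditions | Buyers | Reference |
|---|---|---|---|
| demand | smooth, well conditioned, strongly concave | $\tilde O(n^{6.5}/\epsilon^2)$ | Miao and Wang (2024) |
| demand | utility maximizers, substitutes | $\tilde O(n/\epsilon^6)$ | Theorem 5.9 |
| prices | none | $\tilde O(n^3/\epsilon^2)$ | Fokkema et al. (2024) |
| prices | utility maximizers | $O(n/\epsilon^4)$ | Theorem 5.10 |
| both | unit-demand buyers | $\Omega(\min\{n/\epsilon^4,n^2/\epsilon^2\})$ | Theorem 5.11 |

*Table 1. Buyers needed for expected revenue $\mathrm{OPT}-\epsilon$. The earlier results are regret bounds, converted to sample sizes.*

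### 1.1 Our contributions

Our main result is an algorithm for regular substitutes that uses $O(n\log n)$ buyers at any fixed accuracy. It covers unit-demand and gross-substitutes buyers with correlated values. The guarantee involves no modulus of continuity of $D$ or of its inverse.

We then treat revenue that is concave in prices, where a smoothed form of (1) gives regret $5n^{1/4}T^{3/4}$.

Finally, we prove one lower bound for both models. It shows that linear dependence on $n$ is necessary. It also shows that the single-good rate $\epsilon^{-2}$ cannot be combined with linear dependence on $n$: that rate costs at least $n^2$.

For $n\ge\epsilon^{-2}$, our bounds in the price-concave model match up to constants. In the regular model they match in $n$ up to a logarithm, but **we do not determine the exponent of $1/\epsilon$**, which lies between 4 and 6.

## 2 Related Work

Roth, Ullman and Wu (2016) maximize profit from the revealed preferences of one fixed buyer by optimizing over bundles. They ask when the problem with random buyers can be solved efficiently. Roth, Slivkins, Ullman and Wu (2017) show how to induce a target demand from random buyers and use this to maximize welfare. Ji, Mehta and Telgarsky (2018) study both welfare and profit in related models.

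Nonparametric multi-product pricing goes back to Besbes and Zeevi (2012). Miao and Wang (2021, 2024) obtain regret $\tilde O(n^{3.5}\sqrt T)$ and then $\tilde O(n^{3.25}\sqrt T)$. They assume a bounded, Lipschitz, nondegenerate demand Jacobian and strongly concave revenue. Their results allow inventory constraints, do not assume utility maximization, and have a better dependence on $\epsilon$ than ours. Mueller, Syrgkanis and Taddy (2019) handle large catalogs by assuming low-rank linear demand. For a single regular good, Paes Leme et al. (2023) show that $\tilde\Theta(\epsilon^{-2})$ queries are needed and suffice.

Price-concave revenue can be handled by bandit convex optimization (Flaxman et al., 2005; Fokkema et al., 2024). Such methods use only the realized revenue, and optimization from noisy values needs $\Omega(n^2)$ queries in general (Shamir, 2013).

Several of our tools have antecedents.

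- Replacing a Hessian-vector product by a difference of gradients is classical. Fallah, Mokhtari and Ozdaglar (2020) use it with noisy gradients for an objective that, like $R$, itself contains a gradient.
- Multiplicative discounts appear in Balcan et al. (2008), in an argument attributed to Nisan.
- Our ideal iteration is the difference-of-convex algorithm (Pham Dinh and Le Thi, 1997) for $S(\gamma q)-S(q)$. Its analysis uses the duality of Toland (1978) and the Bregman view of that algorithm (Faust et al., 2023).
- Our clearing routine is a noisy auction in the spirit of Kelso and Crawford (1982). Its analysis uses lattice arguments (Topkis, 1978), a complete-accretivity inequality (Bénilan and Crandall, 1991) and exponential drift (Hajek, 1982).
- Kwon, Kwon and Lyu (2024) hide information in a narrow window of one variable to prove bilevel lower bounds. Our lower bound uses a similar device.

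## 3 The Clear-and-Discount Algorithm

Vector inequalities, square roots, minima $\wedge$ and maxima $\vee$ are coordinatewise. We write $\mathbf 1$ for the all-ones vector, and say that $p$ *clears* $x$ if $D(p)=x$.

Ideally, each phase would move from $p$ to $\gamma u$, where $u\ge p$ clears $\gamma D(p)$. Algorithm 1 changes this in two ways. It inflates the target demand slightly, so that prices do not overshoot $u$. It also draws $\gamma$ at random, so that the resulting undershoot is small on average.

> **Algorithm 1: Clear-and-Discount**
>
> Given $\epsilon\le1/4$, set $m=\lceil1/\epsilon\rceil$, $\sigma=1/(m^2\sqrt n)$, $\xi=1/m^2$ and $p^1=0$.
>
> For $k=1,\dots,m^2$:
> 1. Draw $\gamma_k$ with density $m\gamma^{m-1}$ on $(0,1)$.
> 2. Post $p^k$ to $\lceil\sigma^{-2}\log(2n/\xi)\rceil$ buyers. Let $\hat x$ be their mean bundle.
> 3. If $\gamma_k\ge1/4$, set $b=\gamma_k(\sqrt{\hat x}+2\sigma\mathbf 1)^2$ and $q^k=\mathrm{Clear}(p^k,b)$. Otherwise set $q^k=p^k$.
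> 4. Set $p^{k+1}=\gamma_kq^k$.
>
> Return $p^{k+1}$, with $k$ drawn with probability proportional to $1-\gamma_k$.

The subroutine raises the price of whatever is sold and lets all prices drift down toward the floor $p$. Its step is halved from one stage to the next.

> **Algorithm 2: Clear$(p,b)$**
>
> Set $J=\lceil\log_2(1/\xi)\rceil$, $L=\log(84nJ/(\sigma\xi))$, $s_i=\sigma/(16\sqrt{b_i})$ and $q=p$.
>
> For $j=1,\dots,J$, let $\Delta=2^{-j}/L$ and repeat the following $\lceil128(2L+1)/\sigma^2\rceil$ times. Post $q$, observe $a$, and set
> $$q_i\leftarrow\max\{p_i,\ q_i+\Delta s_i(a_i-b_i)\}\quad\text{for all }i.$$
>
> Return $q\wedge\mathbf 1$.

## 4 Discount Gradient Ascent

When $R$ is concave in prices, no clearing step is needed. For $h\in(0,1]$, consider the density $\varphi(\gamma)=\frac2h\sin^2(\pi(1-\gamma)/h)$ on $[1-h,1]$.

> **Algorithm 3: Discount Gradient Ascent**
>
> Given $T\ge n$, set $h=(n/T)^{1/4}$, $\alpha=\frac h{16}\sqrt{n/T}$ and $q=\frac12\mathbf 1$.
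>
> In each round, draw $\gamma\sim\varphi$, post $\gamma q$ and observe $a$. Set
> $$\hat g=-\gamma\big(1+\gamma\varphi'(\gamma)/\varphi(\gamma)\big)\,a,$$
> and replace $q$ by the projection of $q+\alpha\hat g$ onto $[0,1]^n$.

All three algorithms use $O(n)$ arithmetic operations per buyer.

## 5 Theoretical Results

Throughout, $c$ and $C$ denote positive absolute constants.

**Definition 5.1.** The *error* of a random price vector $\hat p$ is $\mathrm{OPT}-\mathbb E R(\hat p)$. The *regret* over $T$ rounds is $T\cdot\mathrm{OPT}$ minus the expected total revenue.

The following assumption is always in force.

**Assumption 5.2 (buyers).** Each buyer chooses from a compact subset of $\{a\ge0:\|a\|_1\le1\}$ that contains $0$. Valuations are continuous, $\nu(0)=0$, and $S$ is finite. For each $p\in\mathbb R^n$, the optimal bundle is almost surely unique.

It follows that $S$ is nonnegative, nonincreasing, convex and continuously differentiable, with $\nabla S=-D$ and $|S(p)-S(q)|\le\|p-q\|_\infty$. Negative prices occur only in the analysis.

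**Assumption 5.3 (substitutes).**
(i) $D_i$ is nondecreasing in $p_j$ for $j\ne i$.
(ii) $D(p+\theta\mathbf 1)\le D(p)$ for all $\theta\ge0$.

Every unit-demand buyer satisfies both conditions, so any distribution of such buyers does. The same is true of gross-substitutes buyers. For them, (i) is the definition. Condition (ii) holds because their demand is found by a greedy rule (see Paes Leme, 2017), which a common price increase can only stop earlier. If buyers take up to $K$ items, divide bundles and valuations by $K$ to meet Assumption 5.2.

Define the revenue of a demand vector by $r(x)=\sup\{\langle p,x\rangle:p\in\mathbb R^n,\ D(p)=x\}$.

**Assumption 5.4 (regularity).** There is a convex set $\mathcal X$ with $D(\mathbb R^n_+)\subseteq\mathcal X\subseteq D(\mathbb R^n)$ and $t\mathcal X\subseteq\mathcal X$ for $t\in(0,1]$, on which $r$ is concave.

Examples include separate markets with regular value distributions, and the logit and nested logit models (Li and Huh, 2011).

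**Assumption 5.5 (price concavity).** $R$ is concave on $[0,1]^n$.

### 5.1 Challenges in analyzing regular markets

**(I) Concavity holds in coordinates that the seller does not control.** The map between prices and demands can be arbitrarily ill conditioned, so distance to the optimum is not a usable measure of progress. We use the potential $S(p)+\langle y,p\rangle$, where $y$ is the optimal demand.

**Lemma 5.6.** *Suppose Assumptions 5.3 and 5.4 hold. Let $p^*$ attain $\mathrm{OPT}$ and let $y=D(p^*)$. For every $p\ge0$ and $\gamma\in(0,1)$, there is $u\ge p$ that clears $\gamma D(p)$ and satisfies*
$$(1-\gamma)\,\mathrm{OPT}\le S(p)-S(u)+\langle p-\gamma u,\,y\rangle. \tag{2}$$

**(II) Every coordinate matters.** The unknown $y$ may be concentrated on goods that currently sell very little, so an average error bound for the clearing step does not suffice. The next lemma controls all coordinates without any strong convexity.

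**Lemma 5.7.** *Suppose Assumption 5.3 holds, $p\in[0,1]^n$, and $\sigma^2\le b_i\le2$ for all $i$. Let $\delta=\sigma\sqrt b/2$. Fix vectors $u,\ell$ such that*

- *$u\ge p$ and $D(u)\le b-\delta$;*
- *$p\le\ell\le\mathbf 1$, and $D_i(\ell)\ge b_i+\delta_i$ whenever $\ell_i>p_i$.*

*With probability at least $1-\xi$, the output $q$ of $\mathrm{Clear}(p,b)$ satisfies $\ell-\xi\mathbf 1\le q\le u+\xi\mathbf 1$.*

**(III) Nearby demands can have distant prices.** Where demand is inelastic, $\ell$ and $u$ may be far apart. Randomizing $\gamma$ lets us charge the resulting loss to a small fraction of the price increase actually achieved.

**Lemma 5.8.** *Suppose Assumption 5.3 holds, and take $m,\sigma$ and the law of $\gamma$ from Algorithm 1. Let $p\in[0,1]^n$, $x=D(p)$ and $z=(\sqrt x+4\sigma\mathbf 1)^2$. For each $\gamma$, suppose $u_\gamma\ge p$ clears $\gamma x$. Let $\ell_\gamma$ be the least minimizer of $S(q)+\gamma\langle z,q\rangle$ over $p\le q\le\mathbf 1$. Then*
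$$\mathbb E[S(\ell_\gamma)-S(u_\gamma)]\le\frac{25}m\,\mathbb E\big[\gamma\langle x+\tfrac1n\mathbf 1,\ \ell_\gamma-p\rangle\big]+\frac{20}{m^2}+(m+1)S(\mathbf 1).$$

### 5.2 Convergence of Clear-and-Discount

**Theorem 5.9.** *Suppose Assumptions 5.3 and 5.4 hold, $\epsilon\le1/4$ and $S(\mathbf 1)\le\epsilon^3$. Then Algorithm 1 has error at most $C\epsilon$, and the number of buyers it uses is*
$$O\Big(\frac n{\epsilon^6}\,\log\frac1\epsilon\,\log\frac n\epsilon\Big).$$

The condition on $S(\mathbf 1)$ fixes the unit of money. If no good is worth more than $1$, then $S(\mathbf 1)=0$. For logit demand with bounded mean utilities, the condition holds after rescaling by $O(\log(n/\epsilon))$.

### 5.3 Convergence of Discount Gradient Ascent

**Theorem 5.10.** *Suppose Assumption 5.5 holds and $T\ge n$. Algorithm 3 has regret at most $5n^{1/4}T^{3/4}$. The average of its posted prices has error at most $5(n/T)^{1/4}$.*

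### 5.4 A lower bound for both models

**Theorem 5.11.** *Let $T\ge n\ge2$, and consider any adaptive randomized algorithm that uses $T$ buyers. There is a distribution of unit-demand buyers with values at most $1$, satisfying Assumptions 5.2–5.5, on which its error is at least*
$$c\min\{(n/T)^{1/4},\ n/\sqrt T\}.$$

A uniformly chosen posted price has error equal to the regret divided by $T$. The three theorems therefore give the following.

**Corollary 5.12.** *Let $\epsilon\le c$ and $n\ge\epsilon^{-2}$.*

- *For regular substitutes with $S(\mathbf 1)=0$, the number of buyers needed for error $\epsilon$ is $\Omega(n/\epsilon^4)$ and $\tilde O(n/\epsilon^6)$.*
- *For price-concave revenue, it is $\Theta(n/\epsilon^4)$.*

*For price-concave revenue and $2\le n\le T\le n^3$, the minimax regret is $\Theta(n^{1/4}T^{3/4})$.*

## 6 Conclusion

A seller facing utility maximizers does not have to learn the $n^2$ cross effects. At fixed accuracy, $O(\log n)$ buyers per good suffice for regular substitutes, and $O(1)$ per good suffice for price-concave revenue. We leave open the exact exponent of $1/\epsilon$ under regularity, the sharp rate when $n<\epsilon^{-2}$, and regular markets with complements or limited inventory.

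---

# Appendix

## A Intermediate results

Let $v(x)=\inf_{p\in\mathbb R^n}\{S(p)+\langle x,p\rangle\}$. This function is concave and upper semicontinuous. A price $p$ attains the infimum exactly when it clears $x$, and then
$$v(x')\le v(x)+\langle p,x'-x\rangle\quad\text{for all }x'. \tag{3}$$

**Lemma A.1.** *Under Assumption 5.3:*

*(a) $S(p\wedge q)+S(p\vee q)\le S(p)+S(q)$.*

*(b) Let $x\ge x'$. Suppose $p$ minimizes $S+\langle x,\cdot\rangle$ and $q$ minimizes $S+\langle x',\cdot\rangle$, both over $\mathbb R^n$ or both over the same box. Then $p\wedge q$ is a minimizer for $x$, and $p\vee q$ is a minimizer for $x'$. On a compact box, a least minimizer exists and is nonincreasing in $x$.*

*(c) If $g$ is continuous, nondecreasing and zero on $(-\infty,0]$, then*
$$\sum_ig(p_i-q_i)\,\big(D_i(p)-D_i(q)\big)\le0 .$$

*Proof.* (a) Let $e=(p-q)_+$. The vector $q-p\wedge q$ is nonnegative and vanishes on the support of $e$. By (i),
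$$S(p\wedge q)-S(p)=\int_0^1\langle e,D(p\wedge q+te)\rangle dt\le\int_0^1\langle e,D(q+te)\rangle dt=S(q)-S(p\vee q).$$

(b) Replace $(p,q)$ by $(p\wedge q,p\vee q)$. The sum of the two linear terms changes by $-\langle x-x',e\rangle\le0$. By (a), the sum of the two objectives does not increase, so both new points are minimizers. On a compact box, the minimizers for a fixed $x$ form a compact lattice, which has a least element. Applying the first claim to two least minimizers gives monotonicity.

(c) By (ii), the gradient of $S(p)-S(p+\theta\mathbf 1)$ is nonpositive. Dividing by $\theta$ and letting $\theta\downarrow0$ shows that total demand $\sum_iD_i$ is nonincreasing in prices.

Fix $\theta\ge0$, and set $q'=q+\theta\mathbf 1$ and $A=\{i:p_i>q'_i\}$. Passing from $p$ to $p\wedge q'$ lowers only prices in $A$. Total demand weakly rises and demand outside $A$ weakly falls. Passing from $p\wedge q'$ to $q'$ raises only prices outside $A$. Hence
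$$\sum_{i\in A}D_i(p)\le\sum_{i\in A}D_i(p\wedge q')\le\sum_{i\in A}D_i(q')\le\sum_{i\in A}D_i(q).$$
Integrate against $dg(\theta)$. ∎

## B Proof of Lemma 5.6

Let $x\in\mathcal X$. The function $t\mapsto v(tx)$ is finite, concave and upper semicontinuous on $(0,1]$, so it is continuous. By (3), its derivative equals $r(tx)/t$ wherever it exists. Therefore
$$w(x):=v(x)-v(\gamma x)=\int_\gamma^1 r(tx)\,\frac{dt}t$$
is concave on $\mathcal X$. Inequality (3) also gives $w(y)\ge(1-\gamma)\langle p^*,y\rangle=(1-\gamma)\mathrm{OPT}$.

Now let $x=D(p)$, and set $x_s=(1-s)x+sy$ for $0<s\le1-\gamma$. Then
$$\gamma^2x\le\gamma x_s\le\gamma x+(1-\gamma)y,$$
and all three vectors lie in $\mathcal X$. Let $\overline q$, $q_s$ and $\underline q$ clear them, respectively. By Lemma A.1(b), we may replace $q_s$ by $(q_s\vee\underline q)\wedge\overline q$, which is bounded uniformly in $s$. Along a sequence $s\downarrow0$, the prices $q_s$ then converge to some $q_0$. By continuity of $D$, this limit clears $\gamma x$.

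Set $p'=p\wedge q_0$ and $u=p\vee q_0$. By Lemma A.1(b), these clear $x$ and $\gamma x$, respectively. Concavity of $w$ and two uses of (3) give
$$w(y)-w(x)\le\frac{w(x_s)-w(x)}s\le\langle p'-\gamma q_s,\ y-x\rangle .$$
Pass to the limit and substitute $w(x)=S(p')-S(q_0)+\langle p'-\gamma q_0,x\rangle$. This yields
$$w(y)\le S(p')-S(q_0)+\langle p'-\gamma q_0,\ y\rangle .$$
By Lemma A.1(a), $S(p')-S(q_0)\le S(p)-S(u)$. Also,
$$p'-\gamma q_0=p-u+(1-\gamma)q_0\le p-\gamma u .$$
Since $y\ge0$, (2) follows. ∎

## C Proof of Lemma 5.7

Let $g(z)=(e^z-1)_+$ and $\Phi(z)=\int_0^zg$, so that $0\le\Phi\le g$. The parameters satisfy
$$s_i\le\tfrac1{16},\qquad 4s_ib_i=\delta_i/2,\qquad s_i\delta_i=\sigma^2/32 .$$
Since $g(z)+1=e^{z_+}$, we have
$$|g(z\pm3s_i)-g(z)|\le4s_i\,(g(z)+1). \tag{4}$$
Fix a stage with scale $\Delta$. We use one potential for each side of the bound.

**Upper side.** Put $z_i=(q_i-u_i)/\Delta$ and $\phi_i=\Phi(z_i-s_i)$. Before the floor is applied, an update subtracts $s_ib_i$ from $z_i$ and adds $s_ia_i$. Apply these changes in that order. Since $a_i\le1$ and $b_i\le2$,
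$$\frac{\phi_i^{\rm new}-\phi_i}{s_i}\le a_i\,g(z_i)-b_i\,g(z_i-3s_i).$$
If the floor is active, then $\phi_i^{\rm new}=0$ because $p_i\le u_i$, and the inequality remains true. Lemma A.1(c) gives
$$\sum_ig(z_i)D_i(q)\le\sum_ig(z_i)D_i(u)\le\sum_ig(z_i)(b_i-\delta_i).$$

**Lower side.** Put $z_i=(\ell_i-q_i)/\Delta$ and $\phi_i=\Phi(z_i+s_i)$. An update adds $s_ib_i$ to $z_i$ and subtracts $s_ia_i$. The floor can only reduce $z_i$ further. Thus
$$\frac{\phi_i^{\rm new}-\phi_i}{s_i}\le b_i\,g(z_i+3s_i)-a_i\,g(z_i).$$
If $g(z_i)>0$, then $\ell_i>q_i\ge p_i$. Lemma A.1(c) therefore gives
$$\sum_ig(z_i)D_i(q)\ge\sum_ig(z_i)D_i(\ell)\ge\sum_ig(z_i)(b_i+\delta_i).$$

**Drift.** For either side, let $W=\sum_i\phi_i/s_i$ and $Z=\sum_i1/s_i\le16\sqrt2\,n/\sigma$. Combining the displays above with (4) and $\mathbb E[a\mid q]=D(q)$,
$$\mathbb E[W^{\rm new}-W\mid q]\le-\frac12\sum_i\delta_i\big(g(z_i)-1\big)\le-\frac{\sigma^2}{128}(W-3Z).$$
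The last step uses $\phi_i\le g(z_i+s_i)\le2g(z_i)+1$.

Suppose $\max_iz_i\le2L$ at the start of the stage. Then $W\le e^{2L+1}Z$ initially, so $\mathbb EW\le4Z$ at the end. If some $z_i>L$ at the end, then $W\ge16\,\Phi(L-1)\ge16e^{L-2}$, because $L\ge3$. By Markov's inequality, this has probability at most $42ne^{-L}/\sigma=\xi/(2J)$.

The starting condition holds in the first stage, since $p\le u$ and $\ell-p\le\mathbf 1$. Because $\Delta$ is halved, success in one stage gives the starting condition for the next. A union bound over the $J$ stages and the two sides shows that, with probability at least $1-\xi$, the final violations are at most $2^{-J}\le\xi$. Truncation at $\mathbf 1$ preserves both bounds because $\ell\le\mathbf 1$. ∎

## D Proof of Lemma 5.8

For $b\ge0$, define
$$V(b)=\min_{p\le q\le\mathbf 1}\{S(q)+\langle b,q-p\rangle\},$$
and let $\ell(b)$ be the least minimizer. The function $V$ is concave and $1$-Lipschitz in $\|\cdot\|_1$, and $\ell(b)-p$ is a supergradient at $b$. Set
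$$f_1(\gamma)=V(\gamma z),\qquad f_0(\gamma)=v(\gamma x)-\gamma\langle x,p\rangle=S(u_\gamma)+\gamma\langle x,u_\gamma-p\rangle .$$
Both functions are bounded, continuous and concave on $(0,1]$. For almost every $\gamma$,
$$S(\ell_\gamma)=f_1(\gamma)-\gamma f_1'(\gamma),\qquad S(u_\gamma)=f_0(\gamma)-\gamma f_0'(\gamma).$$
For either function, integration by parts gives $\mathbb E[f-\gamma f']=(m+1)\mathbb Ef-mf(1)$. Since $z\ge x$, we have $f_1(1)\ge S(p)=f_0(1)$. Hence
$$\mathbb E[S(\ell_\gamma)-S(u_\gamma)]\le(m+1)\,\mathbb E[f_1(\gamma)-f_0(\gamma)]. \tag{5}$$

Let $\kappa=1+1/m$. Two applications of the AM–GM inequality to $z_i=x_i+8\sigma\sqrt{x_i}+16\sigma^2$, with $m\ge4$, give
$$z_i\le\kappa\,(x_i+16m\sigma^2),\qquad z_i-x_i\le\frac5{m^2}\Big(x_i+\frac1n\Big).$$
Put $x'=x\vee(z/\kappa)$. Then $x\le x'\le z$ and $\|x'-x\|_1\le16/m^3$. We split $f_1-f_0$ into three terms.

First, test $q=u_\gamma\wedge\mathbf 1$ in the definition of $V$. Lemma A.1(a) and $S\ge0$ give
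$$V(\gamma x)-f_0(\gamma)\le S(u_\gamma\wedge\mathbf 1)-S(u_\gamma)\le S(\mathbf 1).$$

Second, the Lipschitz property gives $V(\gamma x')-V(\gamma x)\le16/m^3$.

Third, $x'\ge z/\kappa$ implies $\ell(\gamma x')\le\ell_{\gamma/\kappa}$ by Lemma A.1(b). Therefore
$$V(\gamma z)-V(\gamma x')\le\gamma\langle z-x',\ell(\gamma x')-p\rangle\le\frac{5\gamma}{m^2}\big\langle x+\tfrac1n\mathbf 1,\ \ell_{\gamma/\kappa}-p\big\rangle .$$

For any nonnegative function $G$, a change of variables gives
$$\mathbb E[\gamma G(\gamma/\kappa)]\le\kappa^{m+1}\,\mathbb E[\gamma G(\gamma)]\le4\,\mathbb E[\gamma G(\gamma)].$$
Substitute the three bounds into (5) and use $m+1\le5m/4$. ∎

## E Proof of Theorem 5.9

Each of the $m^2$ phases uses $O(JL/\sigma^2)=O(nm^4\log m\log(nm))$ buyers, which gives the stated total. All iterates lie in $[0,1]^n$, and $0\le S\le2$ on $\mathbb R^n_+$.

**One phase.** Condition on the past, and write $p,\gamma,q$ for $p^k,\gamma_k,q^k$. Let $p^+=\gamma q$ and $x=D(p)$. Take $u=u_\gamma$ from Lemma 5.6, and take $z$ and $\ell=\ell_\gamma$ from Lemma 5.8.

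Hoeffding's relative-entropy bound for $[0,1]$-valued variables, with $\mathrm{kl}(s,t)\ge(\sqrt s-\sqrt t)^2$, shows that $\|\sqrt{\hat x}-\sqrt x\|_\infty\le\sigma$ with probability at least $1-\xi$. Suppose this holds and $\gamma\ge1/4$. With $\omega_i=\sqrt{\hat x_i}+2\sigma$, we have $b_i=\gamma\omega_i^2\in[\sigma^2,2]$ and $\delta_i\le\gamma\sigma\omega_i$. Thus
$$\gamma x_i\le\gamma(\omega_i-\sigma)^2\le b_i-\delta_i,\qquad\gamma z_i\ge\gamma(\omega_i+\sigma)^2\ge b_i+\delta_i .$$
Optimality of $\ell$ gives $D_i(\ell)\ge\gamma z_i$ whenever $\ell_i>p_i$. So Lemma 5.7 applies. Outside an event of probability at most $4^{-m}+2\xi\le3/m^2$,
$$\ell-\xi\mathbf 1\le q\le u+\xi\mathbf 1,\qquad\text{and hence}\qquad S(q)\le S(\ell)+\xi. \tag{6}$$

Define two potentials, both bounded on $[0,1]^n$:
$$\Psi(p)=S(p)+\langle y,p\rangle,\qquad\Theta(p)=S(p)-\tfrac1n\langle\mathbf 1,p\rangle .$$
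By convexity of $S$,
$$S(p^+)-S(q)\le(1-\gamma)\langle q,D(p^+)\rangle\le(1-\gamma)R(p^+)+(1-\gamma)^2 .$$
Combining this with (2) and (6),
$$(1-\gamma)\big(\mathrm{OPT}-R(p^+)\big)\le\Psi(p)-\Psi(p^+)+S(\ell)-S(u)+(1-\gamma)^2+2\xi. \tag{7}$$

Next we bound the price increase that appears in Lemma 5.8. Comparing the minimizer $\ell$ with the feasible point $p$, and then using (6),
$$\gamma\langle x,\ell-p\rangle\le\gamma\langle z,\ell-p\rangle\le S(p)-S(\ell)\le S(p)-S(p^+)+(1-\gamma)+\xi .$$
Inequality (6) also gives $\gamma(\ell-p)\le p^+-p+(1-\gamma+\xi)\mathbf 1$. Together these yield
$$\gamma\langle x+\tfrac1n\mathbf 1,\ell-p\rangle\le\Theta(p)-\Theta(p^+)+2(1-\gamma+\xi). \tag{8}$$

Every term in (7) and (8) is bounded by an absolute constant. Both inequalities therefore hold in expectation up to an additive $C/m^2$. We also have
$$\mathbb E(1-\gamma)=\frac1{m+1},\qquad\mathbb E(1-\gamma)^2\le\frac2{m^2},\qquad S(\mathbf 1)\le\frac2{m^3}.$$
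Insert (8) into Lemma 5.8 and the result into (7):
$$\mathbb E\big[(1-\gamma)(\mathrm{OPT}-R(p^+))\big]\le\mathbb E[\Psi(p)-\Psi(p^+)]+\frac{25}m\,\mathbb E[\Theta(p)-\Theta(p^+)]+\frac C{m^2}.$$

**Summing over phases.** Both potentials telescope, so
$$\mathbb E\sum_{k=1}^{m^2}(1-\gamma_k)\big(\mathrm{OPT}-R(p^{k+1})\big)\le C .$$
Each summand is nonnegative. The total weight $\sum_k(1-\gamma_k)$ has mean at least $4m/5$ and variance at most $2$. By Chebyshev's inequality, it is below $m/2$ with probability at most $C/m^2$. The error of the output is therefore at most $2C/m+C/m^2=O(\epsilon)$. ∎

## F Proof of Theorem 5.10

Let $F(q)=\mathbb E_{\gamma\sim\varphi}R(\gamma q)$. This function is concave on $[0,1]^n$ and equals the expected revenue of a round played at $q$. Since $R(0)=0$, concavity gives $F(p^*)\ge(1-h)\mathrm{OPT}\ge\mathrm{OPT}-h$.

We have $R(\gamma q)=-\gamma\frac d{d\gamma}S(\gamma q)$, and $\varphi$ vanishes at both ends of its support. Integrating by parts,
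$$F(q)=\int(\gamma\varphi)'\,S(\gamma q)\,d\gamma,\qquad\nabla F(q)=-\int\gamma\,(\gamma\varphi)'\,D(\gamma q)\,d\gamma=\mathbb E\hat g .$$
Since $\int(\varphi')^2/\varphi=4\pi^2/h^2$ and $\|a\|_2\le1$, we get $\mathbb E\|\hat g\|_2^2\le(1+2\pi/h)^2\le64/h^2$.

Projection is nonexpansive, so each step satisfies
$$2\alpha\langle\hat g,p^*-q\rangle\le\|q-p^*\|_2^2-\|q^{\rm new}-p^*\|_2^2+\alpha^2\|\hat g\|_2^2 .$$
The initial squared distance is at most $n/4$. Summing and using concavity of $F$, the regret is at most
$$hT+\frac n{8\alpha}+\frac{32\alpha T}{h^2}=hT+\frac{4\sqrt{nT}}h=5n^{1/4}T^{3/4}.$$
The error bound follows from Jensen's inequality. ∎

## G Proof of Theorem 5.11

Number the goods $0,1,\dots,k$, where $k=n-1$. The instance depends on a scale $h\in(0,1/10]$ and on hidden signs $\theta\in\{\pm\}^k$. The best price of good $i$ depends on $\theta_i$. However, $\theta_i$ affects choices only when the price of good $0$ lies in a window of width $2h$.

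### G.1 The buyers

We specify unit-demand buyers of total mass at most $22$, and add buyers who never purchase to bring the mass to $50$. We work with unnormalized $S,D,R$, since dividing by $50$ changes only constants. Below, $s$ stands for $p_0$ and $t$ for a price $p_i$ with $i\ge1$.

**Buyers who consider only good $0$.** Let $s^*=3/5-h/10$, and call $[s^*-h,s^*+h]$ the *window*. These buyers have values in $[-1,1]$ and demand curve $d_0$, where
$$d_0(1)=0,\qquad-d_0'(s)=2+\max\{-1,\min\{1,(s-s^*)/h\}\}.$$
Their revenue $A(s)=sd_0(s)$ is concave on $[0,1]$. It has $A'(s^*)=0$, and $A''\le-0.4/h$ in the window. Hence
$$A(s^*)-A(s)\ge h/20\qquad\text{for }s\in[0,1]\text{ with }|s-s^*|\ge h/2. \tag{9}$$

**Buyers who consider only good $i\ge1$.** These have values in $[-1,1]$ and demand curve $d/k$. Let $\Pi(t)=1-h(t-2/5)^2$. Set $d(t)=\Pi(t)/t$ on $[1/3,t_1]$, and extend $d$ by its tangent lines on both sides.

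We choose $t_1\in(1/2,3/5)$ so that $d(1)=0$. This is possible because the tangent at $1/2$ is negative at $1$, while the tangent at $3/5$ is positive there. Then $0\le d\le15$ and $2\le-d'\le9$. Almost everywhere,
$$2d'+t\,d''\le-2h,\qquad2d'+\frac d{|d'|}\,d''\le-h. \tag{10}$$
Both inequalities are clear where $d$ is linear. On $[1/3,t_1]$, the first expression equals $\Pi''=-2h$. The second equals $\Pi''+\Pi'd''/|d'|$, with $0\le d''/|d'|\le6$ and $\Pi'\le2h/15$.

**Buyers who consider goods $0$ and $i$.** Fix three smooth functions:

- $\psi$, compactly supported in $(-1,1)$, with $\psi(\zeta)=-\zeta$ for $|\zeta|\le1/2$;
- $\chi$, compactly supported in $(1/4,3/5)$, with $\chi(t)=t$ on $[1/3,1/2]$;
- $F_0$, with values in $[0,1]$, supported in $[-1,1]\times[1/4,3/5]$, and equal to $1$ on $\operatorname{supp}\psi\times\operatorname{supp}\chi$.

With $\zeta=(s-s^*)/h$ and $\Lambda=\partial_s\partial_t(\partial_s+\partial_t)$, define
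$$B(s,t)=h^2\psi(\zeta)\chi(t),\qquad f_\pm(s,t)=F_0(\zeta,t)\pm\beta\,\Lambda B(s,t).$$
Since $\Lambda B=\psi''\chi'+h\psi'\chi''$, a small absolute constant $\beta>0$ makes $f_\pm\ge0$. The two functions have the same mass, which is at most $h$. The values of these buyers for goods $0$ and $i$ have joint density $(\rho/k)f_{\theta_i}$. The constant $\rho\le1/900$ is fixed in Section G.2.

Let $G_\pm(s,t)$ be the surplus generated by $f_\pm$. In the sense of distributions, $\Lambda\max\{0,s,t\}$ is minus the unit mass at the origin. Integration by parts therefore gives
$$G_+-G_-=2\beta B. \tag{11}$$

We need two bounds on the derivatives of $G=G_\pm$ of orders one to three.

- Each first derivative is a convolution of $f_\pm$ with a function bounded by $1$, and further derivatives can be moved onto $f_\pm$. So a derivative is $O(h)$, $O(1)$ or $O(1/h)$ according as it contains at most one, two or three copies of $\partial_s$.
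- Outside the window, all these derivatives are $O(h)$. To its right, $G$ does not depend on $s$. To its left, every such buyer purchases, so $G_s+G_t$ is constant.

Assumptions 5.2 and 5.3 hold because the buyers are unit-demand and their values have densities.

### G.2 Both concavity conditions hold

Let $\mathcal X=[0,d_0(-\tfrac12)]\times[0,d(-\tfrac12)/k]^k$. This box contains $D(\mathbb R^n_+)$.

For $x\in\mathcal X$, minimize $S+\langle x,\cdot\rangle$ over $[-\frac12,1]^n$. Each partial derivative is nonpositive on its lower face and nonnegative on its upper face, so the minimizer $P(x)$ clears $x$. Since $S$ is strongly convex on $[-1,1]^n$, this clearing price is unique, apart from raising the prices of unsold goods above $1$. Thus $r(x)=\langle x,P(x)\rangle$, and $r$ is continuous on $\mathcal X$.

On $(-\frac12,1)^n$, the matrix $H=\nabla^2S$ is Lipschitz and uniformly positive definite. So $D$ is bi-Lipschitz there, and $R$ and $r$ have locally Lipschitz gradients in the interiors of $[0,1]^n$ and $\mathcal X$. It suffices to check their Hessians almost everywhere. Define
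$$Q(\tau)=-2H+\sum_j\tau_j\nabla^2D_j .$$
Differentiating $R=\langle p,D\rangle=r\circ D$ gives $\nabla r=p-H^{-1}D$ and
$$\nabla^2R=Q(p),\qquad H(\nabla^2r)H=Q(H^{-1}D).$$

We claim that both choices, $\tau=p\in[0,1]^n$ and $\tau=H^{-1}D$, satisfy
$$0\le\tau\le8\cdot\mathbf 1,\qquad\tau_0\ge c\ \text{ in the window},\qquad2d'(p_i)+\tau_id''(p_i)\le-(1-C\rho)h, \tag{12}$$
with constants independent of $\rho$. For $\tau=p$, this follows from (10).

For $\tau=H^{-1}D$, note that $H$ is positive definite with nonpositive off-diagonal entries, so $H^{-1}$ is entrywise nonnegative. Assumption 5.3(ii) holds for each group of buyers, so $H\mathbf 1\ge(1,2/k,\dots,2/k)\ge D/8$. This gives the first claim. Row $0$ of $H\tau=D$ gives $H_{00}\tau_0\ge D_0$. In the window, $H_{00}\le C$ and $D_0\ge c$, which gives the second claim. Row $i$ reads
$$|d'|\,\tau_i+\rho\,(G_{tt}\tau_i+G_{st}\tau_0)=d-\rho\,G_t .$$
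Hence $\tau_i=d/|d'|+O(\rho h)$, and (10) gives the third claim.

For $e\in\mathbb R^n$, the quadratic form is
$$e^\top Q(\tau)e=(2d_0'+\tau_0d_0'')e_0^2+\frac1k\sum_i(2d'+\tau_id'')e_i^2-\frac\rho k\sum_i(e_0,e_i)\,M_i\,(e_0,e_i)^\top,$$
where $M_i=2\nabla^2G+\tau_0\nabla^2G_s+\tau_i\nabla^2G_t$, with $G=G_{\theta_i}$ evaluated at $(p_0,p_i)$.

Let $\mu=1/h$ in the window and $\mu=1$ outside it. The first term is at most $-c\mu e_0^2$. By the derivative bounds, each form involving $M_i$ is at most $C(\mu e_0^2+he_i^2)$ in absolute value. With (12),
$$e^\top Q(\tau)e\le-(c-C\rho)\,\mu e_0^2-(1-C\rho)\frac hk\sum_ie_i^2 .$$
Fix $\rho$ small enough that this is nonpositive. Assumptions 5.4 and 5.5 follow.

### G.3 Good prices depend on the signs

Prices above $1$ are equivalent to $1$, so consider $p\in[0,1]^n$. Revenue decomposes as
$$R_\theta(p)=A(p_0)+\frac1k\sum_iU_{\theta_i}(p_0,p_i),\qquad U_\pm=t\,d(t)-\rho\,(s\,\partial_s+t\,\partial_t)G_\pm ,$$
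with $0\le U_\pm-t\,d(t)\le\rho h$. Define nonnegative losses
$$\mathcal L_\pm(s,t)=\begin{cases}\max_{t'\in[0,1]}U_\pm(s,t')-U_\pm(s,t),&|s-s^*|\le h/2,\\ h/40,&\text{otherwise.}\end{cases}$$
In the first case we can reoptimize each $p_i$. In the second we can move $p_0$ to $s^*$ and use (9). Either way,
$$\mathrm{OPT}_\theta-R_\theta(p)\ge\frac1k\sum_i\mathcal L_{\theta_i}(p_0,p_i). \tag{13}$$

We next show that
$$\mathcal L_+(s,t)+\mathcal L_-(s,t)\ge ch\qquad\text{for all }s,t\in[0,1]. \tag{14}$$
Only the case $|s-s^*|\le h/2$ needs proof. Let $U_0=(U_++U_-)/2$, and let $t_0$ maximize $U_0(s,\cdot)$. By (10), $t\,d(t)\le\Pi(t)$ on $[0,1]$. Hence $|t_0-2/5|\le\sqrt\rho\le1/30$.

For $t\in[1/3,1/2]$, we have $|\partial_t^2U_0|\le Ch$ and $B=-h(s-s^*)t$. So (11) gives $U_\pm=U_0\pm\rho\beta h(2s-s^*)t$ on this interval. For $0<\lambda\le1/30$,
$$\mathcal L_++\mathcal L_-\ge U_+(s,t_0+\lambda)+U_-(s,t_0-\lambda)-2U_0(s,t_0)\ge2\rho\beta h(2s-s^*)\lambda-Ch\lambda^2 .$$
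Since $2s-s^*\ge0.4$, a small constant $\lambda$ proves (14).

### G.4 The signs are hard to learn

Flip one sign $\theta_i$. By (11), the law of a buyer's choice changes only if $(p_0,p_i)\in\operatorname{supp}B$, and then only for three outcomes:

| Outcome | Change in probability | Probability under either sign |
|---|---|---|
| good $i$ | $O(h^2/k)$ | at least $c/k$ |
| good $0$ | $O(h/k)$ | at least $c$ |
| no purchase | $O(h/k)$ | at least $1/2$ |

Bounding relative entropy by the $\chi^2$ divergence, one buyer contributes at most $C(h^4/k+h^2/k^2)$, whatever prices are posted. Choose
$$h=c'\min\{(n/T)^{1/4},\ n/\sqrt T\}$$
with a small constant $c'\le1/10$. By the chain rule and Pinsker's inequality, the laws of the whole interaction under the two signs are within total variation $1/2$.

By (14), the expected losses of coordinate $i$ under the two signs then sum to at least $ch/2$. Average over $i$ and over uniform $\theta$, as in Assouad's lemma, and apply (13). The average error is at least $ch/4$, so some $\theta$ attains this bound. ∎
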